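# Uniform rates for kernel regression on polynomially mixing functional random fields, beyond polynomial covering numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel regression estimate for a stationary field on $\mathbb Z^N$ with a functional covariate, a bounded response, and Lipschitz kernel and regression function. The $\alpha$-mixing coefficient of two sets of sites is $O(\text{size}^{\kappa}\,\text{distance}^{-\theta})$, with $\kappa\ge1$. For $\theta>N\kappa$ we bound the uniform error almost surely in terms of the logarithms of the covering numbers. Suppose also that the small-ball probability $\Gamma$ is regular, that local variances have the same order as for independent data, and that $\Gamma\ge n^{-\gamma}$ with $\gamma<(\theta-N)/(\theta+N)$. The rate is then $h+(\log n+\log d_n)/\sqrt{n\Gamma\log n}$, for covering numbers $d_n\le\exp(n^{\eta_0})$ and some $\eta_0>0$. Examples show that this rate cannot be improved for superpolynomial $d_n$, and that it can fail for polynomial $d_n$ when $\theta<N\kappa$.

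## 1. Introduction

In many spatial surveys the observation at each site is a curve, and neighbouring curves are dependent. Kernel smoothing relates such curves to a real response without a parametric model. Its theory for functional covariates is presented by Ferraty and Vieu [15]. For vector covariates on a lattice, see Tran [20] and Carbon et al. [8].

Dabo-Niang, Rachdi and Yao [10] combine the two settings. With $n$ sites, bandwidth $h$ and small-ball probability $\Gamma$, their Theorem 10 gives

$$\sup_{x\in\mathcal C}|r_{\mathbf n}(x)-r(x)|=O\Big(h+\sqrt{\frac{\log n}{n\Gamma}}\Big)\quad\text{a.s.}\tag{1.1}$$

It assumes that $d_{\mathbf n}=n^\beta$ very small balls cover $\mathcal C$. Depending on the form of the mixing condition, it also requires $\theta>2N(\beta+2)$ or $\theta>N(3+2\beta+2\kappa)$. These hypotheses force $\mathcal C$ to have finite box dimension, and the mixing exponent must grow with that dimension.

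For independent data, Ferraty et al. [14] allow much larger sets, with a stochastic term of the form $\sqrt{\log d_{\mathbf n}/(n\Gamma)}$. Under exponential $\alpha$-mixing, Krebs [17] treats functional regression on lattices, and Dedecker et al. [11] obtain entropy conditions for empirical processes of sequences. As explained in [11], results for polynomial $\alpha$-mixing, such as [1], involve the bracketing numbers themselves instead of their logarithms. Chouaf and Liu [9] handle polynomial decay for a spatial trend estimator by assuming $\beta$-mixing, which permits an exact coupling. Bouka [3] studies nearest-neighbour estimates under covariance decay assumptions. We know of no rate under the polynomial $\alpha$-mixing condition of [10] that allows superpolynomial covering numbers. The obstacle is that a single sum may have polynomial tails, which defeats a union bound.

Our aim is to remove the covering number from the mixing and bandwidth conditions, and to determine its effect on the rate. Assume a bounded response, Lipschitz $K$ and $r$, the regularity condition (R) below, and

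$$\Gamma\ge n^{-\gamma},\qquad \theta>N\max\Big\{\kappa,\frac{1+\gamma}{1-\gamma}\Big\}\qquad\text{for some }\gamma\in[0,1).\tag{1.2}$$

We prove that there is $\eta_0>0$ such that, whenever $\log d_{\mathbf n}\le n^{\eta_0}$,

$$\sup_{x\in\mathcal C}|r_{\mathbf n}(x)-r(x)|=O\Big(h+\frac{\log n+\log d_{\mathbf n}}{\sqrt{n\Gamma\log n}}\Big)\quad\text{a.s.}\tag{1.3}$$

In particular, (1.1) then holds for every $\beta$. For superpolynomial $d_{\mathbf n}$ we show that the order (1.3) is attained, up to an arbitrarily slowly growing factor. The independent-data rate is therefore false in general, however large $\theta$ is. We also show that the threshold $N\kappa$ cannot be lowered.

Section 2 fixes the setting and Section 3 states the results. Section 4 treats an infinite-dimensional example and Section 5 discusses the limits of the results. All proofs are in the Appendix.

## 2. General setting

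Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, be a strictly stationary field with the marginal law of $(X,Y)$. The covariate has law $\mu$ on a separable semi-metric space $(E,d)$, where $d$ is symmetric and satisfies the triangle inequality. Balls $B(x,t)$ are open. Throughout, $Y$ is bounded and $r(x)=\mathbb E(Y\mid X=x)$ is Lipschitz.

We observe the field on $I_{\mathbf n}=\prod_k\{1,\dots,n_k\}$ and put $n=n_1\cdots n_N$. The letters $c,C$ denote positive constants that do not depend on $\mathbf n$.

### 2.1 The kernel regression estimator

For a deterministic bandwidth $h=h_{\mathbf n}>0$, let

$$r_{\mathbf n}(x)=\frac{\sum_{\mathbf i\in I_{\mathbf n}}Y_{\mathbf i}K(d(x,X_{\mathbf i})/h)}{\sum_{\mathbf i\in I_{\mathbf n}}K(d(x,X_{\mathbf i})/h)}.$$

When the denominator vanishes, $r_{\mathbf n}(x)$ is the mean of the responses. The error is measured on a totally bounded set $\mathcal C\subset E$. Let $H(t)$ be the logarithm of the least number of balls of radius $t$, centred in $\mathcal C$, that cover $\mathcal C$. Put

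$$\Gamma(t)=\sup_{x\in\mathcal C}\mu(B(x,t)),\qquad\Gamma=\Gamma(h).$$

### 2.2 Spatial dependence measures

#### Local dependence

Let $V(t)$ be the least number $V\ge\Gamma(t)$ such that

$$\operatorname{Var}\sum_{\mathbf i\in Q}f(Z_{\mathbf i})\le V|Q|$$

for all finite $Q$, all $x\in\mathcal C$ and all measurable $f:E\times\mathbb R\to[0,1]$ vanishing outside $B(x,t)\times\mathbb R$. We write $V=V(h)$. Lemma 1 bounds $V(t)$ through

$$\Pi(t)=\sup_{x\in\mathcal C}\ \sup_{\mathbf i\ne\mathbf j}P\big(X_{\mathbf i}\in B(x,t),\,X_{\mathbf j}\in B(x,t)\big).$$

#### Mixing condition

For sets of sites $Q,Q'$, let $\alpha(Q,Q')$ be the supremum of $|P(F\cap F')-P(F)P(F')|$ over events $F,F'$ determined by the field on $Q$ and on $Q'$ respectively. We assume that, for all disjoint finite sets,

$$\alpha(Q,Q')\le C_0(|Q|+|Q'|)^\kappa\operatorname{dist}(Q,Q')^{-\theta},\qquad\kappa\ge1.\tag{M}$$

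This covers both polynomial conditions of [10]: their (2.3) gives $\kappa=1$ and their (2.4) gives $\kappa=\tilde\beta$. As in [10], the two sets may be interlaced. We write $a=\theta/N$.

### 2.3 Assumptions on the kernel

The kernel $K$ is nonnegative and Lipschitz on $[0,\infty)$, and vanishes on $[1,\infty)$. We suppose that

$$m=m_{\mathbf n}=\inf_{x\in\mathcal C}\mathbb EK(d(x,X)/h)>0.$$

Some statements also use the regularity condition

$$\Gamma(3h/2)\le Cm\qquad\text{and}\qquad V\le Cm.\tag{R}$$

Under (R), the quantities $m$, $\Gamma$ and $V$ have the same order.

## 3. Main results

### 3.1 Preliminary inequalities

**Lemma 1.** *If (M) holds with $\theta>N$, then*

$$V(t)\le C\big(\Gamma(t)+\Pi(t)^{1-1/a}\big)\le C\,\Gamma(t)^{1-1/a}.$$

The next inequality takes the place of the union bound. Its exceptional probability does not depend on the number $p$ of sums.

**Theorem 2.** *Assume (M) with $\theta>N\kappa$, and let $\tau>N/(N+\theta)$. There are $C,\eta>0$ and $J\ge1$, depending only on $N,C_0,\kappa,\theta,\tau$, with the following property.*

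*Let $n\ge3$ and let $D\subset\mathbb Z^N$ have at most $n$ sites. For $\mathbf i\in D$ and $k\le p$, let $f_{\mathbf ik}\in[0,1]$ be a function of $Z_{\mathbf i}$. Suppose that $\mathbb Ef_{\mathbf ik}\le\sigma^2$ and that $\operatorname{Var}\sum_{\mathbf i\in Q}f_{\mathbf ik}\le\sigma^2|Q|$ for all $Q\subset D$. Then, with $\Lambda=(\log n+\log p)^2/\log n$,*

$$P\Big(\max_{k\le p}\Big|\sum_{\mathbf i\in D}(f_{\mathbf ik}-\mathbb Ef_{\mathbf ik})\Big|>C\big(\sigma\sqrt{n\Lambda}+n^\tau\Lambda^J\big)\Big)\le Cn^{-\eta}.$$

*If $\tau>N(1+\kappa)/(N+\theta)$, one can take $J=1$.*

### 3.2 Uniform convergence over a set

We first give a bound that needs neither (R) nor a bandwidth condition. Put $\Lambda(t)=(\log n+H(th))^2/\log n$.

**Theorem 3.** *Assume (M) with $\theta>N\kappa$, and take $\tau,J$ as in Theorem 2. For any deterministic $u=u_{\mathbf n}\in[1/n,1]$, set*

$$\varepsilon_{\mathbf n}=\frac1m\Big\{u\,\Gamma((1+u)h)+\int_{u/4}^1\Big(\sqrt{\frac{V\Lambda(t)}n}+n^{\tau-1}\Lambda(t)^J\Big)dt\Big\}.$$

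*Almost surely, for all but finitely many $\mathbf n$,*

$$\sup_{x\in\mathcal C}|r_{\mathbf n}(x)-r(x)|\le\operatorname{Lip}(r)\,h+C\varepsilon_{\mathbf n}.$$

Our main rate follows from this bound.

**Theorem 4.** *Assume (M), (R) and (1.2). There is $\eta_0>0$ such that (1.3) holds whenever $\mathcal C$ is covered by $d_{\mathbf n}\le\exp(n^{\eta_0})$ balls of radius $h\sqrt{\log n/(n\Gamma)}$. Moreover, every positive*

$$\eta_0<\frac{1-\gamma}2-\frac{N(1+\kappa)}{N+\theta}$$

*is admissible. If the hypotheses hold only along a sequence of multi-indices, the conclusion holds along that sequence.*

**Remark 5.** The covering, mixing and bandwidth hypotheses of [10, Theorem 10] imply those of Theorem 4. Indeed, their two bandwidth conditions force $\Gamma\ge n^{-\gamma}$ with, respectively,

$$\gamma=1-\frac{2N(1+\beta)}{\theta-2N}\qquad\text{and}\qquad\gamma=1-\frac{2N(1+\beta+\kappa)}{\theta-N}.$$

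Both values are below $(\theta-N)/(\theta+N)$, as (1.2) requires.

Condition (R) is not listed in this form in [10]. There, $\Gamma$ serves as the common order of the denominators on $\mathcal C$, the integral condition imposed for continuous kernels is a doubling condition, and the variance bound corresponds to their Lemma 6. By Lemma 1, their local dependence condition $\Pi(h)\le\Gamma^{1+\epsilon_1}$ gives $V\le C\Gamma$ when $\theta\ge N(1+1/\epsilon_1)$.

The bandwidth restriction in (1.2) is the one that [9] uses under $\beta$-mixing with no cardinality factor.

### 3.3 Optimality

Take $K(t)=2(1-t)_+$. Fix $\gamma\in[0,1)$ and a sequence $\omega_n\to\infty$, as slow as desired. A *test model* consists of a compact metric space, a subset $\mathcal C$, one stationary field with $|Y|=1$ and $r\equiv0$, and a sequence of cubes $I_{\mathbf n}$ with $n\to\infty$. Along these cubes, with $h=1/n$, we require

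$$\text{(R)},\qquad\Pi(h)=\Gamma^2,\qquad n^{-\gamma}/\omega_n\le\Gamma\le n^{-\gamma}.$$

The covering statements and limits below are along the same cubes.

**Theorem 6.** *Let $\theta>0$, and let $H_n/\log n\to\infty$ with $H_n\le n^{(1-\gamma)/2}$. There is a test model in which $\alpha(Q,Q')\le C_0\operatorname{dist}(Q,Q')^{-\theta}$, the set $\mathcal C$ is covered by at most $e^{2H_n}$ balls of radius $h/n$, and*

$$P\Big(\sup_{x\in\mathcal C}|r_{\mathbf n}(x)-r(x)|\ge\frac{cH_n}{\sqrt{n^{1-\gamma}\log n}}\Big)\to1,\qquad c=c(N,\theta)>0.$$

Since $\omega_n$ is arbitrary, the stochastic term in Theorem 4 cannot be multiplied by any sequence tending to zero when $d_{\mathbf n}$ is superpolynomial. Taking $\omega_n=o(H_n/\log n)$ also rules out the rate $\sqrt{\log d_{\mathbf n}/(n\Gamma)}$.

**Theorem 7.** *Let $\kappa\ge1$, $0<\theta<N\kappa$ and $\gamma<1-\theta/(N\kappa)$. There are $\beta<\infty$ and a test model in which (M) holds, $\mathcal C$ is covered by at most $n^\beta$ balls of radius $h/n$, and*

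$$P\Big(\sup_{x\in\mathcal C}|r_{\mathbf n}(x)-r(x)|\ge c\,n^{-\theta/(2N\kappa)}\Big)\to1.$$

For $\omega_n=\log n$, this error exceeds the rate (1.1) by a power of $n$.

## 4. An infinite-dimensional example

Theorem 3 covers sets whose entropy is any power of $1/t$, with no local dependence condition.

**Corollary 8.** *Assume (M) with $\theta>N\kappa$, and $H(t)\le Ct^{-\nu}$ on $(0,1]$ for some $0<\nu<\infty$. Suppose that $n^{-o(1)}\le h\le1$ and that $m\ge n^{-\gamma}$ with $\gamma<\theta/(N+\theta)$. Suppose also that $\Gamma((1+w)h)\le n^{o(1)}m$ for some $w=w_{\mathbf n}\ge n^{-o(1)}$. Then $\sup_{\mathcal C}|r_{\mathbf n}-r|=O(h)$ almost surely.*

For instance, let $\mu$ be Wiener measure on $C[0,1]$ with the uniform norm. Let $\mathcal C$ consist of the 1-Lipschitz functions vanishing at $0$, so that $H(t)\asymp1/t$ as $t\to0$. Anderson's inequality and the Cameron–Martin formula give, for $x\in\mathcal C$ and $t\le1$,

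$$e^{-1/2}\mu(B(0,t))\le\mu(B(x,t))\le\mu(B(0,t))\asymp e^{-\pi^2/(8t^2)}.$$

Take $K(t)=2(1-t)_+$ and $w=h^2=\pi^2/(8\gamma'\log n)$, with $0<\gamma'<\theta/(N+\theta)$. Balls of radius $(1\pm w)h$ centred in $\mathcal C$ then have probability of order $n^{-\gamma'}$, and $m\ge cwn^{-\gamma'}$.

Hence the uniform error is almost surely $O((\log n)^{-1/2})$ for every field with this marginal that satisfies (M) with $\theta>N\kappa$. This set has infinite box dimension, so [10, Theorem 10] does not apply to it for any $\theta$.

## 5. Conclusion and discussion

Under the hypotheses of Theorem 4, a polynomial covering number affects only the constant in (1.1). A larger one costs, in the worst case, a factor of order $\sqrt{\log d_{\mathbf n}/\log n}$ relative to independent data.

The lower bounds concern the kernel estimate and are not minimax statements. We do not treat the boundary $\theta=N\kappa$, and we make no optimality claim for $J$, $\eta_0$ or the restriction on $\gamma$. Unbounded responses and discontinuous kernels are not covered. The proof uses interlaced sets, so for $N=1$ it does not apply under mixing between past and future alone.

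## 6. Appendix

We write $\|\cdot\|$ for the maximum norm, $|\cdot|_2$ for the Euclidean norm and $\rho$ for maximal correlation. Besides Bernstein's inequality, we use four known facts.

- **(F1)** If $U,U'$ are measurable for two $\sigma$-fields with mixing coefficient $\alpha$, then $|\operatorname{Cov}(U,U')|\le4\alpha\|U\|_\infty\|U'\|_\infty$. If they take values in the unit ball of a separable Hilbert space, then $|\mathbb E\langle U,U'\rangle-\langle\mathbb EU,\mathbb EU'\rangle|\le10\alpha$ [12].
- **(F2)** A martingale started at $0$, with increments bounded by $b$, exceeds $x$ while its predictable variation is at most $w$ with probability at most $\exp(-x^2/(2w+2bx/3))$ [16].
- **(F3)** For countably many independent pairs of $\sigma$-fields, the $\alpha$-coefficient of the two joins is at most the sum of the individual coefficients. Their $\rho$-coefficient is the supremum of the individual ones. Also $\alpha\le\rho$. See [5].
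- **(F4)** If $F$ is a square-integrable function of independent variables $e_u$, and $F_u$ does not depend on $e_u$, then $\operatorname{Var}F\le\sum_u\mathbb E(F-F_u)^2$ (Efron–Stein; see [2]).

### 6.1 Proofs of the preliminary inequalities

**Proof of Lemma 1.** Letting $\|\mathbf i-\mathbf j\|\to\infty$ in (M) shows that $\Pi(t)\ge\Gamma(t)^2$. For $f$ as in the definition of $V(t)$ and $\mathbf i\neq\mathbf j$, (F1) therefore gives

$$|\operatorname{Cov}(f(Z_{\mathbf i}),f(Z_{\mathbf j}))|\le\min\{\Pi(t),\,C\|\mathbf i-\mathbf j\|^{-\theta}\}.$$

The sum over $\mathbf j$ is at most $C\Pi(t)^{1-1/a}$. Finally, $\operatorname{Var}f(Z_{\mathbf i})\le\Gamma(t)$ and $\Pi(t)\le\Gamma(t)\le1$. ∎

In Lemmas 9–11, $W_1,\dots,W_M$ are random vectors in $\mathbb R^p$ with $\|W_j\|\le b$, and any two disjoint subfamilies have mixing coefficient at most $\alpha$. We fix $1\le L\le L'$ and put

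$$\Delta=(L'+\log2p)^2/L\ \ge L'.$$

**Lemma 9.** *Suppose that $p=1$, the $W_j$ are centred, $\sum_j\mathbb EW_j^2\le w$ and $w\ge b^2L'$. Then*

$$P\Big(\sum_jW_j>5\sqrt{wL'}\Big)\le e^{-L'}+8M\alpha.$$

*Proof.* Let $\mathbb E_j$ denote expectation given $W_1,\dots,W_{j-1}$. Taking a sign as the second variable in (F1), we get

$$\mathbb E|\mathbb E_jW_j|\le4b\alpha,\qquad\mathbb E|\mathbb E_jW_j^2-\mathbb EW_j^2|\le4b^2\alpha.$$

By Markov's inequality, outside an event of probability $8M\alpha$ we have $\sum_j|\mathbb E_jW_j|\le b\le\sqrt{wL'}$ and $\sum_j\mathbb E_jW_j^2\le2w$. Apply (F2) to $\sum_j(W_j-\mathbb E_jW_j)$, whose increments are bounded by $2b$, with $x=4\sqrt{wL'}$. ∎

The next lemma is the central step. If some coordinate of the sum is large, the exponential weights computed from two random halves of the sample overlap. Mixing makes such an overlap unlikely.

Splitting by random signs comes from Bradley [4] and Bryc and Smoleński [6]. The passage to a Hilbert space through square roots is the Mazur map, which Matoušek [18] uses similarly for expanders; see also Naor [19].

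**Lemma 10.** *Suppose that the $W_j$ are centred, $\max_k\sum_j\mathbb EW_{jk}^2\le w$ and $w\ge b^2L'$. Then*

$$P\Big(\Big\|\sum_jW_j\Big\|>11\sqrt{w\Delta},\ \ \max_k\sum_jW_{jk}^2\le w\Big)\le52e^L(e^{-L'}+M\alpha).$$

*Proof.* Append the negatives of all coordinates, so that $k\le2p$ and only upper deviations matter. Let $\Omega_0$ be the event in question, and set

$$S=\sum_jW_j,\quad\lambda=\sqrt{L/w},\quad y=5\sqrt{wL'},\quad t=2y+\sqrt{w\Delta}\le11\sqrt{w\Delta}.$$

Let $\epsilon_j$ be independent uniform signs, independent of the $W_j$. Put $S^\pm=\sum_{j:\epsilon_j=\pm1}W_j$ and $T=S^+-S^-$, so that $2S^\pm=S\pm T$. Define

$$\Sigma=\sum_ke^{\lambda S_k},\qquad\Sigma^\pm=e^{\lambda t}+\sum_ke^{2\lambda S_k^\pm},\qquad g_k^\pm=\frac{e^{\lambda S_k^\pm}}{\sqrt{\Sigma^\pm}}.$$

Then $|g^\pm|_2\le1$. By the arithmetic–geometric mean inequality,

$$\langle g^+,g^-\rangle=\frac{\Sigma}{\sqrt{\Sigma^+\Sigma^-}}\ge\frac{\Sigma}{e^{\lambda t}+\sum_ke^{\lambda S_k}\cosh(\lambda T_k)}.$$

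On $\Omega_0$ we have $\Sigma\ge e^{\lambda t}$ and $\mathbb E_\epsilon\cosh(\lambda T_k)\le e^{\lambda^2w/2}\le e^L$. Jensen's inequality gives $\mathbb E_\epsilon\langle g^+,g^-\rangle\ge e^{-L}/2$ on $\Omega_0$. The inner product is always nonnegative, so

$$P(\Omega_0)\le2e^L\,\mathbb E\langle g^+,g^-\rangle.\tag{6.1}$$

Now fix the signs. On $\{S_k^\pm\le y\}$ we have $g_k^\pm\le e^{\lambda y-\lambda t/2}$. Using Cauchy–Schwarz on the complementary event,

$$(\mathbb Eg_k^\pm)^2\le2e^{2\lambda y-\lambda t}+2\,\mathbb E[(g_k^\pm)^2]\,P(S_k^\pm>y).$$

Sum over $k$. Since $2p\,e^{2\lambda y-\lambda t}=e^{-L'}$ and $\sum_k(g_k^\pm)^2\le1$, Lemma 9 gives

$$|\mathbb Eg^\pm|_2^2\le4e^{-L'}+16M\alpha.$$

The vectors $g^+$ and $g^-$ depend on disjoint subfamilies. By (F1), $\mathbb E\langle g^+,g^-\rangle\le4e^{-L'}+26M\alpha$. Average over the signs and use (6.1). ∎

**Lemma 11.** *If $\max_k\sum_j\operatorname{Var}W_{jk}\le v$, then, for an absolute constant $C$,*

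$$P\Big(\Big\|\sum_j(W_j-\mathbb EW_j)\Big\|>C(\sqrt{v\Delta}+b\Delta)\Big)\le Ce^L\log(2M)\,(e^{-L'}+M\alpha).$$

*Proof.* After doubling $b$, we may assume that the $W_j$ are centred. Put

$$\Psi=\max_k\sum_jW_{jk}^2,\qquad w_l=2^l(4v+4000b^2\Delta),\qquad W'_{jk}=W_{jk}^2-\mathbb EW_{jk}^2.$$

Then $|W'_{jk}|\le b^2$ and $\sum_j\mathbb E(W'_{jk})^2\le b^2v$. On $\{w_l/2<\Psi\le w_l\}$ we have

$$\max_k\sum_j(W'_{jk})^2\le b^2(\Psi+v)\le2b^2w_l,\qquad\Big\|\sum_jW'_j\Big\|>\frac{w_l}4>11\sqrt{2b^2w_l\Delta}.$$

Lemma 10, applied to the $W'_j$ with $w=2b^2w_l$, bounds the probability of this event by $52e^L(e^{-L'}+M\alpha)$. Since $\Psi\le Mb^2$, at most $\log_2(2M)$ such events cover $\{\Psi>w_0\}$. On $\{\Psi\le w_0\}$, apply Lemma 10 to the $W_j$ with $w=w_0$. ∎

We also need a variant of Tran's blocks [20].

**Lemma 12.** *Let $1\le b\le b'$. A set of at most $b'$ sites can be split into $2^N$ classes with the following property. Each class is a union of at most $3b'/b$ pieces, each with at most $b$ sites, at mutual distances at least $b^{1/N}$.*

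*Proof.* Intersect the set with a grid of cubes of side $\lfloor b^{1/N}\rfloor$, and classify the cubes by the parities of their indices. Within a class, merge two pieces as long as both have at most $b/2$ sites. At most $2b'/b+1$ pieces remain. ∎

**Proof of Theorem 2.** We may assume that $n$ is large and $\tau<1$. Let $S(Q)\in\mathbb R^p$ have coordinates $\sum_{\mathbf i\in Q}(f_{\mathbf ik}-\mathbb Ef_{\mathbf ik})$. We always apply Lemma 11 with $L'=3\log n$ and $L=\delta\log n$, for a small fixed $\delta>0$. Then $\Delta\le C\Lambda$.

Suppose first that $\tau>(1+\kappa)/(1+a)$. Use Lemma 12 with $b=n^\tau$ and $b'=n$, and let the $W_j$ be the sums over the pieces of one class. Then $M\alpha\le Cn^{1+\kappa-(1+a)\tau}$, which is a negative power of $n$. For small $\delta$, Lemma 11 gives the theorem with $J=1$.

For general $\tau$ we use finitely many scales. At each scale we thin the sites at random, which reduces the cardinality factor in (M).

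*Step 1: the scales.* Since $a>1$, we may decrease $\tau$ so that $1/(1+a)<\tau\le1/2$. The function

$$\varphi(x)=1-(1+a)x+\kappa\max(x-\tau,\,2x-1)$$

is convex, with $\varphi(\tau)=1-(1+a)\tau<0$ and $\varphi(1)=\kappa-a<0$. Choose $\eta\in(0,1/2)$ with $\varphi\le-2\eta$ on $[\tau,1]$. Choose an integer $q$ such that $\delta=(1-\tau)/q$ satisfies $(3+\kappa+a)\delta\le\eta$. Put

$$m_l=n^{\tau+l\delta},\qquad b_*=n^\tau+\sigma n^{(1-\delta)/2}.$$

We prove by induction on $l=0,\dots,q$ that every $Q\subset D$ with $|Q|\le m_l$ satisfies

$$P\Big(\|S(Q)\|>C_l\big(\Lambda^{l+1}b_*+1_{\{l=q\}}\sigma\sqrt{n\Lambda}\big)\Big)\le C_l\,m_l\,n^{-1-\eta}.\tag{6.2}$$

For $l=0$ this follows from $\|S(Q)\|\le|Q|$. Let $l\ge1$. By Lemma 12 we may assume that $Q=Q_1\cup\dots\cup Q_M$, where $M\le3n^\delta$, $|Q_j|\le m_{l-1}$, and the mutual distances are at least $m_{l-1}^{1/N}$.

*Step 2: thinning.* Set

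$$s=\min\{1,\max(n^{-\tau},n^{\delta-1}m_l)\},\qquad v=2\sigma^2m_l/s.$$

Then $1/s\le n^\tau$, $sm_l\ge n^\delta$ and $m_{l-1}/s\le n^{1-\delta}$. Moreover $v\le2b_*^2$ if $l<q$, and $v=2\sigma^2n$ if $l=q$.

Keep each site of $Q$ with probability $s$, independently of everything else. Let $\tilde Q$ be the kept set, and put $\tilde S(F)=S(F\cap\tilde Q)/s$ for $F\subset Q$. Given the field, $\tilde S_k(F)-S_k(F)$ is a sum of independent centred terms bounded by $1/s$. Its variance is at most

$$\frac1s\sum_{\mathbf i\in F}(f_{\mathbf ik}+\mathbb Ef_{\mathbf ik})\le\frac{\|S(F)\|+2\sigma^2|F|}{s}.$$

Since $3\log n+\log p\le3\Lambda$, Bernstein's inequality and a union bound over $k$ give, with probability at least $1-2n^{-3}$,

$$\|\tilde S(F)-S(F)\|\le\tfrac12\|S(F)\|+C\big(\sigma\sqrt{\Lambda|F|/s}+\Lambda/s\big).$$

Apply this to $F=Q,Q_1,\dots,Q_M$, and apply the induction hypothesis to each $Q_j$. Outside an event of probability $Cm_ln^{-1-\eta}$,

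$$\max_j\|\tilde S(Q_j)\|\le C'\Lambda^lb_*,\qquad\|S(Q)\|\le2\|\tilde S(Q)\|+C(\sqrt{v\Lambda}+\Lambda b_*).\tag{6.3}$$

*Step 3: the thinned sum.* The event $|\tilde Q|>2sm_l$ has probability at most $\exp(-n^\delta/3)$. Fix a value of $\tilde Q$ outside this event. The law of the field is unchanged by this conditioning.

Let $W_j$ be $\tilde S(Q_j)$ with each coordinate clipped to $[-b,b]$, where $b=C'\Lambda^lb_*+\sqrt{v/\Lambda}$. The $\tilde S_k(Q_j)$ are centred and $\sum_j\mathbb E\tilde S_k(Q_j)^2\le\sigma^2|\tilde Q|/s^2\le v$. Hence

$$\sum_j\operatorname{Var}W_{jk}\le v,\qquad\sum_j|\mathbb EW_{jk}|\le v/b\le\sqrt{v\Lambda}.$$

Write $m_l=n^x$. By (M), disjoint subfamilies of the $W_j$ have mixing coefficient at most

$$\alpha=C_0(2sm_l)^\kappa m_{l-1}^{-a}\le C\,\frac{m_l}n\,n^{\varphi(x)+(\kappa+a)\delta}.$$

Lemma 11 gives $\|\sum_jW_j\|\le C(\sqrt{v\Lambda}+\Lambda^{l+1}b_*)$, except with probability

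$$Cn^\delta(\log n)(n^{-3}+n^\delta\alpha)\le Cm_ln^{-1-\eta}.$$

On the event (6.3) no clipping occurs, so $\sum_jW_j=\tilde S(Q)$. Averaging over $\tilde Q$ proves (6.2).

*Step 4: conclusion.* Take $l=q$, $Q=D$ and $J=2(q+1)/\delta$. If $\Lambda^{q+1}\le n^{\delta/2}$, then $\Lambda^{q+1}b_*\le n^\tau\Lambda^J+\sigma\sqrt n$, and (6.2) gives the theorem. Otherwise $\Lambda^J>n\ge\|S(D)\|$, and the bound is trivial. ∎

### 6.2 Proofs of the uniform convergence results

**Proof of Theorem 3.** After rescaling, $|Y|\le1$ and $K$ is 1-Lipschitz, so $K\le1$. Write $S_{\mathbf n}(f)=\sum_{I_{\mathbf n}}(f(Z_{\mathbf i})-\mathbb Ef(Z_{\mathbf i}))$.

*Step 1: an almost sure form of Theorem 2.* Suppose that to each $\mathbf n$ we attach at most $3+\log_2n$ finite families $\mathcal F$ of functions. Suppose that each family satisfies the hypotheses of Theorem 2 with some $\sigma_{\mathcal F}\le C$, and put $\Lambda_{\mathcal F}=(\log n+\log|\mathcal F|)^2/\log n$. We claim that almost surely, for all but finitely many $\mathbf n$ and all attached families,

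$$\max_{f\in\mathcal F}|S_{\mathbf n}(f)|\le C\big(\sigma_{\mathcal F}\sqrt{n\Lambda_{\mathcal F}}+n^\tau\Lambda_{\mathcal F}^J\big).\tag{6.4}$$

Fix integers $l_1,\dots,l_N\ge0$ and consider all $\mathbf n$ with $2^{l_k-1}<n_k\le2^{l_k}$ for every $k$. There are at most $n_*=2^{l_1+\dots+l_N}$ of them. Their rectangles lie in one rectangle $D$ with $n_*$ sites, and $n\le n_*\le2^Nn$.

Families with $\log|\mathcal F|>n_*$ satisfy (6.4) trivially. Label each other family by $\max(\sigma_{\mathcal F}^2,1/n_*)$ and $\log(n_*|\mathcal F|)$, both rounded up to powers of two. There are $O(\log^2n_*)$ labels.

For each label, pool all the corresponding variables $1_{\{\mathbf i\in I_{\mathbf n}\}}f(Z_{\mathbf i})$ and apply Theorem 2 on $D$. Pooling changes $\Lambda_{\mathcal F}$ by a bounded factor. Thus (6.4) fails for one of these $\mathbf n$ with probability $O(n_*^{-\eta}\log^2n_*)$. This is summable over $(l_1,\dots,l_N)$, and the Borel–Cantelli lemma proves the claim.

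*Step 2: chaining.* Let $F_x(z,y)$ stand for either $K(d(x,z)/h)$ or $yK(d(x,z)/h)$, with $|y|\le1$. Let $q\ge0$ be the least integer with $2^{-q}\le u$. For $0\le j\le q$, take a minimal $2^{-j}h$-net of $\mathcal C$, and let $\pi_jx$ be a nearest net point to $x$. Then

$$F_x=F_{\pi_0x}+\sum_{j=1}^q(F_{\pi_jx}-F_{\pi_{j-1}x})+(F_x-F_{\pi_qx}).$$

The $j$th increment is bounded by $3\cdot2^{-j}$ and vanishes outside two balls of radius $h$ centred in $\mathcal C$. It is therefore $3\cdot2^{-j}$ times a signed sum of four functions of the kind defining $V$. At most $8e^{2H(2^{-j}h)}$ such functions occur. The first term is handled in the same way, with $j=0$. By (6.4), all terms but the last contribute to $\sup_x|S_{\mathbf n}(F_x)|$ at most

$$C\sum_{j=0}^q2^{-j}\Big(\sqrt{nV\Lambda(2^{-j})}+n^\tau\Lambda(2^{-j})^J\Big).\tag{6.5}$$

The last term is bounded in absolute value by $u$ times the indicator of $B(\pi_qx,(1+u)h)$. Put $\Gamma'=\Gamma((1+u)h)$ and $\Lambda'=\Lambda(2^{-q})$. By Lemma 1, (6.4) applies to these indicators with $\sigma^2=C\Gamma'^{\,1-1/a}$. The weighted arithmetic–geometric mean inequality gives

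$$\sqrt{n\Gamma'^{\,1-1/a}\Lambda'}\le n\Gamma'+n^{1/(1+a)}\Lambda'^{\,a/(1+a)}.$$

So the last term contributes at most $Cu(n\Gamma'+n^\tau\Lambda'^J)$.

The function $\Lambda(\cdot)$ is nonincreasing and $2^{-q}>u/2$. Comparing (6.5) with an integral, we obtain, for both choices of $F$,

$$e_{\mathbf n}:=\frac1n\max_F\sup_{x\in\mathcal C}|S_{\mathbf n}(F_x)|\le Cm\varepsilon_{\mathbf n}.$$

*Step 3: the ratio.* Let $\bar r(x)=\mathbb E[YK(d(x,X)/h)]/\mathbb EK(d(x,X)/h)$. Then $|\bar r|\le1$ and $|\bar r-r|\le\operatorname{Lip}(r)h$ on $\mathcal C$. If $e_{\mathbf n}\le m/2$, the denominator of $r_{\mathbf n}$ is at least $nm/2$, and $|r_{\mathbf n}-\bar r|\le4e_{\mathbf n}/m$. If $e_{\mathbf n}>m/2$, the same bound holds because $|r_{\mathbf n}-\bar r|\le2$. ∎

**Proof of Theorem 4.** By (1.2) we can choose $\tau$ with $1/(1+a)<\tau<(1-\gamma)/2$. Take $u=8\sqrt{\log n/(n\Gamma)}$, which lies in $[1/n,1/2]$ for large $n$.

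Moving the centres of the given balls into $\mathcal C$ at most doubles their radius. Hence $H(uh/4)\le\log d_{\mathbf n}$. With $\bar\Lambda=(\log n+\log d_{\mathbf n})^2/\log n$, condition (R) gives

$$\varepsilon_{\mathbf n}\le C\sqrt{\frac{\bar\Lambda}{n\Gamma}}\Big(1+n^{\tau-(1-\gamma)/2}\,\bar\Lambda^{J-1/2}\Big).$$

The bracket is bounded if $(2J-1)\eta_0\le(1-\gamma)/2-\tau$. For the explicit range of $\eta_0$, take $J=1$ and $\tau$ slightly above $(1+\kappa)/(1+a)$. ∎

**Proof of Corollary 8.** Choose $\tau\in(1/(1+a),1-\gamma)$ and $u=n^{-c}$. On $[u/4,1]$ we have $\Lambda(t)\le n^{2\nu c+o(1)}$. By Lemma 1,

$$\varepsilon_{\mathbf n}\le n^{o(1)}\big(n^{-c}+n^{\nu c-(1-\gamma(1+1/a))/2}+n^{2J\nu c+\tau+\gamma-1}\big).$$

For small $c>0$ all three exponents are negative, so $\varepsilon_{\mathbf n}=o(h)$. ∎

### 6.3 Proofs of the optimality results

Let $n=R^N$, $\phi=n^{-\gamma}$ and $I=\{1,\dots,R\}^N$. For each large $R$ we shall construct a real field $\xi$, an integer $p\ge2n$ and a number $\zeta\in(0,1]$ with the following properties. The exponent $\kappa_0\ge0$ is fixed.

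- **(B1)** The field $\xi$ is stationary and $\xi_{\mathbf 0}$ is symmetric. The indicators $A_{\mathbf i}=1_{\{\xi_{\mathbf i}\ne0\}}$ are independent with mean $\phi$. Sets of sites at maximum-norm distance above $6R$ are independent.
- **(B2)** The vector field formed by $p$ independent copies of $\xi$ satisfies $\alpha(Q,Q')\le C(|Q|+|Q'|)^{\kappa_0}n^{-a}$ for disjoint finite sets. For two distinct single sites, $\alpha\le Cn^{-2}$.
- **(B3)** For each $c>0$ and all large $n$, every $D\subset I$ with $|D|\ge cn$ and all signs $y_{\mathbf i}$ satisfy
$$P\Big(\Big|\sum_Dy_{\mathbf i}1_{\{y_{\mathbf i}\xi_{\mathbf i}>0\}}\Big|\ge\frac\zeta6\sum_DA_{\mathbf i}>0\Big)\ge\frac{\log n}p.$$

We first combine such fields at widely separated scales, as is customary for counterexamples in mixing theory.

**Lemma 13.** *Given (B1)–(B3), there is a test model in which (M) holds with exponent $\kappa_0$, the set $\mathcal C$ is covered by at most $p^{3/2}$ balls of radius $h/n$, and $P(\sup_{\mathcal C}|r_{\mathbf n}|\ge\zeta/6)\to1$.*

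*Proof.* Choose sides $R_l$ recursively, each as large as needed in terms of the previous ones. In this proof $n_l=R_l^N$ and $h_l=1/n_l$. We require in particular that $n_{l+1}\ge8n_l^2$.

*The space.* Let $\mathcal C_l=\{1,\dots,p_l\}$ and $E_l=\mathcal C_l\sqcup\{0,1\}^{p_l}$. Define a metric $\varrho_l$ by giving distance $1/2$ to a pair $(k,z)\in\mathcal C_l\times\{0,1\}^{p_l}$ with $z_k=1$, and distance $1$ to all other distinct pairs. Put

$$E=\prod_lE_l,\qquad\mathcal C=\prod_l\mathcal C_l,\qquad d(x,x')=\tfrac32\sup_lh_l\varrho_l(x_l,x'_l).$$

The space $E$ is compact. Fixing the first $l$ coordinates covers $\mathcal C$ by $p_1\cdots p_l\le p_l^{3/2}$ balls of radius $h_l/n_l$.

*The field.* Take independent copies $\xi^{l,k}$, $k\le p_l$, of the field at scale $R_l$, and independent uniform signs $Y_{\mathbf i}$. For each $(\mathbf i,l)$, toss an independent fair coin. On heads, the $l$th coordinate of $X_{\mathbf i}$ is an independent uniform point of $\mathcal C_l$. On tails, it is the vector $(1\{Y_{\mathbf i}\xi^{l,k}_{\mathbf i}>0\})_{k\le p_l}$. We call the coins and the uniform points the auxiliary variables.

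By symmetry of the $\xi^{l,k}_{\mathbf i}$, the variable $X_{\mathbf i}$ is independent of $Y_{\mathbf i}$, so $r\equiv0$. By (F3), (B1) and (B2),

$$\alpha(Q,Q')\le C(|Q|+|Q'|)^{\kappa_0}\sum_{l:\ 6\sqrt NR_l\ge\operatorname{dist}(Q,Q')}R_l^{-\theta}.$$

The $R_l$ grow at least geometrically, which gives (M).

*Regularity.* Let $x\in\mathcal C$. If $X_{\mathbf i}$ agrees with $x$ in the first $l-1$ coordinates and is within $1/2$ of it in the $l$th, then $d(x,X_{\mathbf i})\le3h_l/4$. Otherwise $d(x,X_{\mathbf i})\ge3h_l/2$. With $c_l=\prod_{l'<l}(2p_{l'})^{-1}$, it follows that

$$\Gamma(3h_l/2)=\Gamma=c_l\Big(\frac{\phi_l}4+\frac1{2p_l}\Big),\qquad m\ge\Gamma/2.$$

Thus $\phi_l/\omega_{n_l}\le\Gamma\le\phi_l$ if $n_l$ is large. For fixed $(l,k)$, the indicators $1\{Y_{\mathbf i}\xi_{\mathbf i}^{l,k}>0\}$ are independent over $\mathbf i$. Hence $\Pi(h_l)=\Gamma^2$.

If $f\in[0,1]$ vanishes outside $B(x,h_l)\times\mathbb R$, then $f(Z_{\mathbf i})$ does not involve the fields $\xi^{l',k}$ with $l'<l$. By (B1), (B2) and (F3), its absolute covariances with the other sites sum to at most $C\sum_{l'\ge l}n_{l'}^{-1}$. This is at most $\Gamma$ for large $n_l$, since $\gamma<1$. Hence $V\le2\Gamma$, and (R) holds.

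*The error.* Fix the first $l-1$ coordinates of $x\in\mathcal C$. Let $D$ be the set of sites of the $l$th cube where $X_{\mathbf i}$ has these coordinates and the $l$th coin shows tails. This set depends only on the auxiliary variables. For large $n_l$, we have $|D|\ge c_ln_l/4$ with probability at least $1-1/l$.

Condition on the auxiliary variables and on the responses. At least $p_l/2$ points $k\in\mathcal C_l$ are not drawn at any site of the cube. If $x_l$ is such a point $k$, then

$$r_{\mathbf n}(x)=\frac{\sum_DY_{\mathbf i}1\{Y_{\mathbf i}\xi_{\mathbf i}^{l,k}>0\}}{\sum_D1\{Y_{\mathbf i}\xi_{\mathbf i}^{l,k}>0\}}$$

whenever the denominator is positive. The event in (B3) therefore implies $|r_{\mathbf n}(x)|\ge\zeta_l/6$. These events are conditionally independent over $k$. When $|D|\ge c_ln_l/4$, all of them fail with probability at most $n_l^{-1/2}$. ∎

Both constructions use the two following devices.

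*A random partition* (compare [7]). Take independent uniform variables $U_{\mathbf j}$, and let $c(\mathbf i)$ minimise $U_{\mathbf j}$ over $\|\mathbf j-\mathbf i\|\le R$. The cell of $\mathbf j$ is $\{\mathbf i:c(\mathbf i)=\mathbf j\}$. It has at most $3^Nn$ sites, and the cell containing $\mathbf i$ is determined by the $U_{\mathbf j}$ within distance $3R$ of $\mathbf i$. With probability $3^{-N}$, the minimum over $I^+=\{1-R,\dots,2R\}^N$ is attained in $I$. In that case one cell contains $I$ and is contained in $I^+$.

*The effect of a shift.* Let $G_1,\dots,G_{n'}$ be independent standard normal variables and $s$ an independent uniform sign. If $0<\zeta\le1$, $t\ge\zeta$ and $n'\zeta^2\ge18$, then for all signs $y_i$,

$$P\Big(\Big|\sum_iy_i1_{\{y_i(G_i+st)>0\}}\Big|\ge\frac{n'\zeta}6\Big)\ge\frac14.\tag{6.6}$$

Indeed, $s\sum y_i\ge0$ with probability at least $1/2$. Given such an $s$, the sum multiplied by $s$ has mean

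$$\frac s2\sum_iy_i+n'P(0<G_1<t)\ge\frac{n'\zeta}3$$

and variance at most $n'/4$. Chebyshev's inequality gives (6.6).

For Theorem 6 we use a shift that has an exponential tail but is almost uncorrelated with every function of its noisy version.

**Lemma 14.** *Let $\Theta$ equal $0$ with probability $1-\varpi\ge1/2$, and be exponential with rate $\lambda$ otherwise. Let $G$ be an independent standard normal variable. Then*

$$\rho(\Theta,\Theta+G)^2\le\rho_0^2:=6\varpi\lambda+4e^{-\lambda^2/4}.$$

*Proof.* Put $T=\Theta+G$ and let $f=f(\Theta)$ be square-integrable. After subtracting a constant, $f(0)=0$, and then $\mathbb Ef^2\le2\operatorname{Var}f$. On $\{T<\lambda\}$,

$$P(\Theta>0\mid T)\le2\varpi\int_0^\infty\lambda e^{(T-\lambda)t-t^2/2}\,dt\le3\varpi\lambda,$$

so $\mathbb E(f\mid T)^2\le3\varpi\lambda\,\mathbb E(f^2\mid T)$.

Given $T$ and $\Theta>0$, the variable $\Theta$ is $\mathcal N(T-\lambda,1)$ conditioned to be positive. On $\{T\ge\lambda\}$ this conditioning has probability at least $1/2$. Therefore

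$$\mathbb E\big(e^{\lambda\Theta/2}1_{\{\Theta>0\}}\mid T\big)\le2e^{\lambda T/2-3\lambda^2/8}.$$

On this event, Cauchy–Schwarz gives $\mathbb E(f\mid T)^2\le2e^{-3\lambda^2/8}\,\mathbb E(f^2e^{\lambda G/2}\mid T)$. Taking expectations,

$$\mathbb E\big[\mathbb E(f\mid T)^2\big]\le\big(3\varpi\lambda+2e^{-\lambda^2/4}\big)\mathbb Ef^2\le\rho_0^2\operatorname{Var}f.\qquad∎$$

**Proof of Theorem 6.** Put $B=2a+8$, $\varpi=n^{-B}$ and $\lambda^2=4B\log n$. At each site take independent variables $U_{\mathbf j},s_{\mathbf j},A_{\mathbf j},\Theta_{\mathbf j},G_{\mathbf j}$. Here $s_{\mathbf j}$ is a uniform sign, $A_{\mathbf j}$ is Bernoulli with mean $\phi$, and $\Theta_{\mathbf j},G_{\mathbf j}$ are as in Lemma 14.

Call $\mathbf i$ active if $A_{\mathbf i}=1$, and let $\nu_{\mathbf j}$ be the number of active sites in the cell of $\mathbf j$. Set $\xi_{\mathbf i}=0$ at inactive sites, and at active sites set

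$$\xi_{\mathbf i}=G_{\mathbf i}+s_{c(\mathbf i)}\Theta_{c(\mathbf i)}\big/\sqrt{\nu_{c(\mathbf i)}}.$$

This depends only on variables within distance $3R$ of $\mathbf i$, and (B1) holds. Take

$$p=\lceil e^{H_n}\rceil,\qquad\zeta=\frac{H_n}{4\lambda\sqrt{2\cdot3^Nn\phi}}\le1.$$

*Verification of (B3).* With probability $3^{-N}\varpi e^{-H_n/4}$, the minimum of $U$ over $I^+$ is attained at some $\mathbf j\in I$ with $\Theta_{\mathbf j}\ge H_n/(4\lambda)$. Independently, with probability at least $1/2$ for large $n$,

$$\sum_{I^+}A_{\mathbf i}\le2\cdot3^Nn\phi,\qquad\sum_DA_{\mathbf i}\ge cn\phi/2.$$

On these events, the common shift on $I$ has size at least $\zeta$. Since $n\phi\zeta^2\to\infty$, (6.6) applies to the active sites of $D$. The probability in (B3) is thus at least $3^{-N}\varpi e^{-H_n/4}/8$. This exceeds $(\log n)/p$ for large $n$, because $H_n/\log n\to\infty$.

*Verification of (B2).* Let $\mathcal E=\sigma(U,s,A)$. Let $f$ be a function of $\xi$ on a finite set $Q$, with mean $0$ and variance $1$. Define

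$$\bar f=\mathbb E(f\mid\mathcal E,\Theta),\qquad F=\mathbb E(f\mid\mathcal E),\qquad f_0=\mathbb E(f\mid A_{\mathbf i},\mathbf i\in Q).$$

We show that $\bar f$ is close to $f_0$.

Given $\mathcal E$, the pairs formed by $\Theta_{\mathbf j}$ and the values of $\xi$ on the cell of $\mathbf j$ are independent. After a rotation, the active values of a cell consist of $\Theta_{\mathbf j}$ plus a standard normal variable, together with independent noise. Lemma 14 and (F3) give

$$\mathbb E(\bar f-F)^2\le\rho_0^2.$$

Next condition on $(A_{\mathbf i})_{\mathbf i\in Q}$. Then $F$ is a function of finitely many independent variables $e_{\mathbf u}=(U_{\mathbf u},s_{\mathbf u},A_{\mathbf u}1_{\{\mathbf u\notin Q\}})$. Let $\mathcal J_{\mathbf u}$ be the cube of radius $4R$ about $\mathbf u$, which has $b=(8R+1)^N$ sites. Let $O_{\mathbf u}$ be the event that $\Theta$ vanishes on $\mathcal J_{\mathbf u}$, and put

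$$F_{\mathbf u}=\mathbb E(f1_{O_{\mathbf u}}\mid\mathcal E)/P(O_{\mathbf u}).$$

On $O_{\mathbf u}$ we have $\xi_{\mathbf i}=A_{\mathbf i}G_{\mathbf i}$ for $\|\mathbf i-\mathbf u\|\le3R$, while the other $\xi_{\mathbf i}$ do not involve $e_{\mathbf u}$. So $F_{\mathbf u}$ does not depend on $e_{\mathbf u}$. Since $P(O_{\mathbf u}^c)\le b\varpi\le1/2$, Cauchy–Schwarz gives

$$(F-F_{\mathbf u})^2\le2b\varpi\operatorname{Var}\big(\mathbb E(f\mid\mathcal E,\Theta_{\mathcal J_{\mathbf u}})\,\big|\,\mathcal E\big).$$

The cubes $\mathcal J_{\mathbf u}$ fall into $b$ families of disjoint cubes. Within one family, the variances on the right sum to at most $\operatorname{Var}(f\mid\mathcal E)$, by orthogonality. Hence (F4) gives $\mathbb E(F-f_0)^2\le2b^2\varpi$. Altogether,

$$\|\bar f-f_0\|_{L^2}^2\le\rho_0^2+2b^2\varpi\le Cn^{-2a-6}.$$

Let $g$ be a second such function, on a set disjoint from $Q$. Given $(\mathcal E,\Theta)$ the sites are independent, so $\mathbb Efg=\mathbb E\bar f\bar g$. Also $\mathbb Ef_0g_0=0$. Therefore, for large $n$,

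$$|\mathbb Efg|\le\|\bar f-f_0\|_{L^2}+\|\bar g-g_0\|_{L^2}\le n^{-a-2}.$$

By (F3), this bound on the maximal correlation holds for $p$ independent copies as well. Thus (B2) holds with $\kappa_0=0$, and Lemma 13 finishes the proof. ∎

**Proof of Theorem 7.** Here the shift is hidden by matching Hermite coefficients, a device used for instance in [13]. Put $T=n^{(1-a/\kappa)/2}$. Fix an integer $q$ so large that $(q+1)/2\ge\max(\kappa,2\kappa/a)$ and $T^q\ge n$.

*Construction.* Let $\psi_j$ be the orthonormal Hermite polynomials. The function $e^{Tz-T^2/2}$ has coefficients $T^j/\sqrt{j!}$. The Gaussian Gram matrix of $\psi_0,\dots,\psi_q$ on $[-1,1]$ is invertible. Hence there is a function $g$, supported on $[-1,1]$, with the same coefficients for $j\le q$ and with $|g|\le C_qT^q$, where $C_q\ge1$. For $\varpi=(2C_qT^q)^{-1}$, the function

$$w(z)=1+\varpi\big(e^{Tz-T^2/2}-g(z)\big)\ \ge\ \varpi e^{Tz-T^2/2}$$

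is a probability density relative to $\mathcal N(0,1)$.

Given the random partition, fill the cells independently. A cell with $\nu\ge n$ sites receives a vector with density $w(\nu^{-1/2}\sum z_{\mathbf i})$ relative to the standard Gaussian law on $\mathbb R^\nu$. A smaller cell receives a standard Gaussian vector.

Multiply each cell by an independent uniform sign, and each site by an independent Bernoulli variable $A_{\mathbf i}$ with mean $\phi$. This defines $\xi$. The randomness used for the cell of $\mathbf j$ can be attached to the site $\mathbf j$, so (B1) holds. Take

$$p=\lceil8\cdot3^N\varpi^{-1}\log n\rceil,\qquad\zeta=T/\sqrt{3^Nn}=3^{-N/2}n^{-a/(2\kappa)}.$$

Then $p\ge2n$, and $p$ is at most a fixed power of $n$.

*Verification of (B3).* By the lower bound on $w$, the law of a cell with $\nu\ge n$ is a mixture in which, with weight $\varpi$, the values are independent $\mathcal N(T/\sqrt\nu,1)$. We have $T/\sqrt\nu\ge\zeta$. Also $n\phi\zeta^2\to\infty$, because $\gamma<1-a/\kappa$.

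One cell contains $I$ with probability at least $3^{-N}$. Independently, $\sum_DA_{\mathbf i}\ge cn\phi/2$ with probability at least $1/2$. By (6.6), the probability in (B3) is at least $3^{-N}\varpi/8\ge(\log n)/p$.

*Verification of (B2).* Let $k=|Q|+|Q'|$ and $x=kT^2/n=kn^{-a/\kappa}$. Suppose first that $x\le1$. Condition on the partitions and signs of all $p$ copies, and consider the values before multiplication by the $A_{\mathbf i}$.

Suppose that a cell with $\nu\ge n$ contains $k'$ sites of $Q\cup Q'$. By Mehler's formula, passing to the marginal on these sites multiplies the $j$th Hermite coefficient $\hat w_j$ by $(k'/\nu)^{j/2}$. Since $\hat w_j=0$ for $1\le j\le q$, the $\chi^2$-divergence of this marginal from the standard Gaussian law is

$$\sum_{j>q}\Big(\frac{k'}\nu\Big)^j\hat w_j^2\le2\varpi^2\Big[\sum_{j>q}\frac{(k'T^2/n)^j}{j!}+\Big(\frac{k'}n\Big)^{q+1}C_q^2T^{2q}\Big]\le C\varpi^2\Big(\frac{k'T^2}n\Big)^{q+1}.$$

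The quantity $1+\chi^2$ is multiplicative over cells and copies. The total divergence is thus at most $\exp(Cp\varpi^2x^{q+1})-1$. This is at most $x^{q+1}$ for large $n$, because $p\varpi^2\to0$.

The reference Gaussian law does not depend on the conditioning. So the law of the vector field on $Q\cup Q'$ is within $x^{(q+1)/2}$, in total variation, of a law with independent sites. Multiplication by the $A_{\mathbf i}$ preserves this. Including the trivial case $x>1$, we obtain

$$\alpha(Q,Q')\le3\min(1,x)^{(q+1)/2}.$$

By the choice of $q$, this is at most $3k^\kappa n^{-a}$, and at most $Cn^{-2}$ when $k=2$. Thus (B2) holds with $\kappa_0=\kappa$, and Lemma 13 finishes the proof. ∎

## References

1. D. W. K. Andrews and D. Pollard. An introduction to functional central limit theorems for dependent stochastic processes. *Int. Statist. Rev.* 62 (1994).
2. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
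3. S. Bouka. Spatial functional $k$-nearest-neighbour regression under polynomial dependence. arXiv:2610.02921.
4. R. C. Bradley. On the spectral density and asymptotic normality of weakly dependent random fields. *J. Theoret. Probab.* 5 (1992).
5. R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* 2 (2005).
6. W. Bryc and W. Smoleński. Moment conditions for almost sure convergence of weakly correlated random variables. *Proc. Amer. Math. Soc.* 119 (1993).
7. G. Calinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.* 34 (2005).
8. M. Carbon, C. Francq and L. T. Tran. Kernel regression estimation for random fields. *J. Statist. Plann. Inference* 137 (2007).
9. A. Chouaf and H. Liu. Local Fréchet regression for manifold-valued random fields under spatial dependence. arXiv:2612.01607.
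10. S. Dabo-Niang, M. Rachdi and A.-F. Yao. Kernel regression estimation for spatial functional random variables. *Far East J. Theor. Stat.* 37 (2011).
11. J. Dedecker, M. Kroll, F. Merlevède and M. Wendler. The empirical process of strongly mixing data. arXiv:2612.26461.
12. H. Dehling and W. Philipp. Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* 10 (1982).
13. I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
14. F. Ferraty, A. Laksaci, A. Tadj and P. Vieu. Rate of uniform consistency for nonparametric estimates with functional variables. *J. Statist. Plann. Inference* 140 (2010).
15. F. Ferraty and P. Vieu. *Nonparametric Functional Data Analysis*. Springer, 2006.
16. D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3 (1975).
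17. J. T. N. Krebs. A note on exponential inequalities in Hilbert spaces for spatial processes with applications to the functional kernel regression model. arXiv:1708.08505.
18. J. Matoušek. On embedding expanders into $\ell_p$ spaces. *Israel J. Math.* 102 (1997).
19. A. Naor. A spectral gap precludes low-dimensional embeddings. *SoCG*, 2017.
20. L. T. Tran. Kernel density estimation on random fields. *J. Multivariate Anal.* 34 (1990).
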